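\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{A threshold between convergence and chaos for an exponentially increasing population with i.i.d.\ scalar opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the symmetric consensus model on the real line when the population grows as $N(t)=\lfloor N_0e^{bt}\rfloor$ and the incoming opinions are i.i.d.\ with finite variance. Let the weight $\psi\ge0$ be locally Lipschitz and the force $r\psi(r)$ Lipschitz, and let $\lambda$ be the steepest downward slope of this force. If $b\geq\lambda$, the distribution of opinions converges almost surely to a stationary profile, which is unique if $b>\lambda$. Over the class of all weights this condition is sharp, and just beyond it the model is dynamically universal. Given $\epsilon>0$ and a smooth vector field equal to $-q$ outside a ball, we construct an incoming law and a smooth, nonincreasing, uniformly positive weight with $\lambda<b+\epsilon$ for which finitely many population averages almost surely follow an orbit of a $C^1$-small perturbation of that field. The starting point of the orbit has a density. In particular, the population can be almost surely asymptotically periodic, or almost surely chaotic, whatever its initial opinions.
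\end{abstract}

\section{Introduction}

A fixed group of agents who average their opinions with symmetric, distance-dependent weights is a gradient system, and it reaches consensus if the weights are bounded below. Markou \cite{M1} asked what remains of this when the group keeps growing and the newcomers bring i.i.d.\ opinions. For $N(t)=\lfloor e^{t^\alpha}\rfloor$ he found that consensus survives exactly when $\alpha<1$. The sequel \cite{M2} treats a continuum of agents with deterministic incoming opinions, together with its kinetic equation. These works leave open what replaces consensus at the critical exponent $\alpha=1$, where interaction and renewal act on the same time scale. The closest results concern a related model with diffusion and a fixed life span. For that model Nugent, Gomes and Wolfram \cite{NGW} proved that stationary states exist, discussed when they are unique, and observed periodic patterns numerically.

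The aim of this paper is to describe the critical regime. We find a second threshold inside it, set by the steepest downward slope of the interaction force. If the growth rate is at least this slope, the opinions converge in distribution for every incoming law of finite variance. If it is smaller by any amount, suitable weights and incoming laws produce any robust finite-dimensional dynamics, including strange attractors. This happens almost surely in the agent system itself. The weights involved are nonincreasing and satisfy the hypotheses of \cite{M1}, so the same weights give consensus for every $\alpha<1$.

Several ideas come from earlier work. Wasserstein contraction for interaction equations on the line appears in \cite{LT}, and the study of contraction semigroups through their limit sets in \cite{DS}. Realizing vector fields on slow invariant manifolds is a method of Pol\'a\v{c}ik \cite{P}. The intermediate use of additive networks follows \cite{FN,V}, and the shadowing of processes with decreasing noise is developed in \cite{B}. Our main contributions are a rigidity result at the threshold, an explicit family of neutral equilibria on which reciprocal forces generate additive networks, and the absolute continuity of the random asymptotic phase.

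\section{Preliminaries and Main results}

Let $b>0$ and $N(t)=\lfloor N_0e^{bt}\rfloor$, so that the $k$-th newcomer arrives at time $t_k=b^{-1}\ln(1+k/N_0)$. The opinions $x_i(t)\in\R$ solve
\begin{equation}\label{eq:main}
\dot x_i=\frac1{N(t)}\sum_{j=1}^{N(t)}\phi(x_j-x_i),\qquad \phi(r):=\psi(|r|)\,r .
\end{equation}
The $N_0$ initial opinions are arbitrary. The newcomers satisfy $x_{N_0+k}(t_k)=X_k$, where the $X_k$ are i.i.d.\ with a law $\mu$ of finite variance. We assume that
\begin{equation}\label{eq:H}
\psi:[0,\infty)\to[0,\infty)\ \text{is locally Lipschitz, and $\phi$ is Lipschitz on }\R. \tag{H}
\end{equation}
The quantity that governs the dynamics is
\[
\lambda(\psi):=\min\{\lambda\ge0:\ r\mapsto\phi(r)+\lambda r\ \text{is nondecreasing}\}.
\]
For example, $\lambda=0$ for $\psi=(1+r^2)^{-1/2}$, $\lambda=1/8$ for $\psi=(1+r^2)^{-1}$, and $\lambda=1$ for the bounded confidence weight $\psi=(1-r)_+$. We write $W_1$ for the Wasserstein distance and
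\[
\rho_t:=\frac1{N(t)}\sum_i\delta_{x_i(t)},\qquad V[\rho](x):=\int\phi(y-x)\,d\rho(y).
\]

\begin{definition}
A \textbf{stationary profile} is a probability measure $\rho$ with finite first moment such that $(V[\rho]\rho)'=b(\mu-\rho)$ in the sense of distributions.
\end{definition}

Our first result gives convergence up to and including the threshold.

\begin{theorem}\label{thm:1}
Assume \eqref{eq:H} and $b\ge\lambda(\psi)$. Then almost surely $\rho_t$ converges in $W_1$ to a stationary profile. If $b>\lambda(\psi)$, there is only one stationary profile and the convergence is exponentially fast. For $b=\lambda(\psi)$ there are examples with a continuum of stationary profiles.
\end{theorem}

The second shows what can happen as soon as the threshold is crossed.

\begin{theorem}\label{thm:2}
Let $b,\epsilon>0$, and let $Q$ be a smooth vector field on $\R^d$ with $Q(q)=-q$ outside a ball. There exist
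\begin{itemize}
\item a smooth nonincreasing weight satisfying \eqref{eq:H}, $\inf\psi>0$ and $\lambda(\psi)<b+\epsilon$,
\item a law $\mu$ with a smooth, compactly supported density,
\item an observable $G\in C_c^\infty(\R;\R^d)$ and a time unit $T_*>0$,
\item a $C^2$ field $\tilde Q$, equal to $Q$ outside a ball, with $\|\tilde Q-Q\|_{C^1}<\epsilon$ and flow $\Phi$,
\end{itemize}
with the following property. For every $N_0$ and all initial opinions there is a random point $q_0\in\R^d$, whose law is absolutely continuous, such that almost surely
\[
\Big|\frac1{N(t)}\sum_{i=1}^{N(t)}G(x_i(t))-\Phi_{t/T_*}(q_0)\Big|\xrightarrow{t\to\infty}0\qquad\text{exponentially fast.}
\]
\end{theorem}

Because $q_0$ has a density, the behavior of Lebesgue-almost every orbit of $\tilde Q$ becomes the almost sure behavior of the population.

\begin{corollary}\label{cor:chaos}
For any $b,\epsilon>0$, each of the following holds for some $\psi,\mu,G$ as in Theorem \ref{thm:2}, almost surely and for all initial opinions.
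\begin{enumerate}
\item[(i)] The curve $\int G\,d\rho_t$ is asymptotic to a nonconstant periodic function.
\item[(ii)] Its limit set is a hyperbolic attractor, and its time averages converge to the Sinai--Ruelle--Bowen (SRB) measure of that attractor, which has positive entropy.
\end{enumerate}
\end{corollary}

\begin{remark}
The condition $b\ge\lambda(\psi)$ is thus sharp over the class of weights. We do not claim that every weight with $\lambda(\psi)>b$ produces oscillations. The proof of Theorem \ref{thm:1} uses that opinions are scalar, and we do not determine the threshold for vector opinions.
\end{remark}

\section{Age profiles and Contraction estimates}

Rescaling time replaces $\psi$ by $\psi/b$, so from now on $b=1$. Let $L\ge1$ be a Lipschitz constant of $\phi$. Then $\psi\le L$.

\subsection{Age profiles of the model}

We label an agent by $\omega=(a,X)$, its age and its opinion on entry. The initial agents enter at time $0$. Let $\nu_t$ be the empirical law of the labels at time $t$, let $\nu:=e^{-a}da\otimes\mu$, and let $\|\cdot\|_1$ be the norm of $L^1(\nu)$.

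Put $V_t=V[\rho_t]$ for $t\ge0$ and $V_t=0$ for $t<0$. The \emph{age profile} $\xi(t,a,X)$ is the value at time $t$ of the solution of $\dot x=V_t(x)$ that starts from $X$ at time $t-a$. Thus $\rho_t=\xi(t)_\#\nu_t$.

\begin{lemma}\label{lem:sample}
Almost surely there is $\Gamma<\infty$ such that
\begin{equation}\label{eq:Gamma}
W_1(\nu_t,\nu)\le\Gamma e^{-t/16},\qquad \int X^2d\nu_t\le\Gamma,\qquad t\ge0 .
\end{equation}
For any data satisfying \eqref{eq:Gamma} we have, with $C=C(\Gamma,L,\mu)$ and $\gamma=\gamma(L)\in(0,1)$,
\begin{gather}
|\xi|\le|X|+Ca,\qquad|\nabla_{t,a,X}\,\xi|\le C(1+|X|)e^{La},\label{eq:bounds}\\
W_1(\rho_t,\xi(t)_\#\nu)\le Ce^{-\gamma t}.\label{eq:close}
\end{gather}
\end{lemma}

\begin{proof}
The second bound in \eqref{eq:Gamma} follows from the law of large numbers. For the first, let $\hat\mu_j$ be the empirical law of the block $\{X_k:j^2\le k<(j+1)^2\}$. Since $W_1$ is the $L^1$ distance between distribution functions,
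\[
\mathbb E\,W_1(\hat\mu_j,\mu)\le C\int\min(j^{-1/2},x^{-2})\,dx\le Cj^{-1/4}.
\]
Hence $\sum_jj^{-7/8}W_1(\hat\mu_j,\mu)<\infty$ almost surely. The arrival times in block $j$ differ by $O(1/j)$. Let $\alpha_t$ be the empirical law of the ages, and let $J\asymp e^{t/2}$ be the index of the current block. Transporting each block separately gives
\[
W_1(\nu_t,\alpha_t\otimes\mu)\le CJ^{-2}\sum_{j\le J}\big(1+jW_1(\hat\mu_j,\mu)\big)=O(J^{-1/8}),
\]
and this bound also covers the initial agents and the unfinished block. For $a\le t$, the proportion of agents of age at least $a$ is $N(t-a)/N(t)$. It is at most $2e^{-a}$ and equals $e^{-a}+O(e^{-t})$. So $W_1(\alpha_t,e^{-a}da)=O((1+t)e^{-t})$, which proves \eqref{eq:Gamma}.

By symmetry $\sum_i|x_i|$ does not increase between arrivals, so $\int|y|\,d\rho_t\le\sqrt\Gamma$. Therefore $\sgn(x)V_t(x)\le L\sqrt\Gamma$ and $|V_t(x)|\le C(1+|x|)$. As $V_t$ is $L$-Lipschitz, Gr\"onwall's lemma gives \eqref{eq:bounds}.

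For \eqref{eq:close}, couple $\nu_t$ and $\nu$ optimally. Pairs of labels that both lie in $\{a\le A,\ |X|\le e^{A/2}\}$ contribute at most $Ce^{(L+1)A-t/16}$. The other pairs have probability at most $Ce^{-A}$, so by Cauchy--Schwarz they contribute at most $Ce^{-A/2}$. Take $A=t/(32(L+1))$.
\end{proof}

Write $D=\partial_t+\partial_a$. A prime on a function of the label will mean evaluation at $\omega'$. By \eqref{eq:close}, the age profile solves
\begin{equation}\label{eq:K}
D\xi=\int\phi(\xi'-\xi)\,d\nu(\omega')+E(t,\omega),\qquad \xi(t,0,X)=X,
\end{equation}
with an error $|E|\le Ce^{-\gamma t}$.

In general, a \emph{solution} of \eqref{eq:K} is continuous in $(t,\omega)$ for $\omega\in\supp\nu$, absolutely continuous along the characteristics $t-a=\text{const}$, and bounded by $C(1+a+|X|)$. It is \emph{entire} if $E=0$ and it is defined for all $t\in\R$. It is \emph{stationary} if in addition it does not depend on $t$. Using the time of birth as the integration variable, we get the identity
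\begin{equation}\label{eq:id}
\frac d{dt}\int f\,d\nu=\int(Df-f)\,d\nu+\int f(t,0,X)\,d\mu .
\end{equation}

\begin{remark}\label{rem:comp}
For an entire solution $\zeta$, symmetry and \eqref{eq:id} with $f=|\zeta|$ give $\|\zeta(t)\|_1\le\int|X|\,d\mu$. So $\zeta$ obeys \eqref{eq:bounds} with $C=C(L,\mu)$. Now take a sequence of entire solutions, or a sequence of age profiles with a common $\Gamma$, shifted by times tending to infinity. By Arzel\`a--Ascoli and dominated convergence, a subsequence converges to an entire solution, locally uniformly and in $L^1(\nu)$ at each time. The forces may also vary along the sequence, if they converge uniformly and have a common $L$.
\end{remark}

\subsection{The $L^1$ functional}

We use the norm $\|\delta\|_*:=\|\delta\|_1+|\bar\delta|$, where $\bar\delta=\int\delta\,d\nu$, and the convention $\sgn0=0$.

\begin{lemma}\label{lem:L1}
Let $\lambda\ge\lambda(\psi)$ and $\phi_\lambda(r)=\phi(r)+\lambda r$. Let $\xi,\zeta$ solve \eqref{eq:K} with errors $E_1,E_2$, and put
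\[
\delta=\xi-\zeta,\qquad B(t,\omega,\omega')=\phi_\lambda(\xi'-\xi)-\phi_\lambda(\zeta'-\zeta).
\]
Then
\[
\frac d{dt}\|\delta\|_*\le(\lambda-1)\|\delta\|_*-\mathcal D+2\|E_1-E_2\|_1,\qquad
\mathcal D:=\frac12\iint B\,(\sgn\delta'-\sgn\delta)\,d\nu\,d\nu,
\]
and the integrand of $\mathcal D$ is nonnegative. If both solutions are entire, then $\bar\delta=0$.
\end{lemma}

\begin{proof}
The kernel $B$ is antisymmetric, and $B\,(\delta'-\delta)\ge0$ because $\phi_\lambda$ is nondecreasing. We have
\begin{equation}\label{eq:delta}
D\delta=\int B\,d\nu(\omega')+\lambda(\delta-\bar\delta)+E_1-E_2 .
\end{equation}
Since $\delta=0$ at $a=0$, identity \eqref{eq:id} gives
\[
\frac d{dt}\|\delta\|_1\le(\lambda-1)\|\delta\|_1+\lambda|\bar\delta|-\mathcal D+\|E_1-E_2\|_1,\qquad
\frac d{dt}\bar\delta=-\bar\delta+\int(E_1-E_2)\,d\nu .
\]
The inequality follows. For entire solutions $\bar\delta$ is a multiple of $e^{-t}$ that is bounded on $\R$, so it vanishes.
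\end{proof}

At the threshold the contraction is not strict. The next result rules out persistent motion in that case too.

\begin{proposition}\label{prop:rigid}
If $\lambda(\psi)\le1$, every entire solution is stationary.
\end{proposition}

\begin{proof}
Fix $\ell>0$ and apply Lemma \ref{lem:L1} with $\lambda=1$ to $\delta(t)=\zeta(t+\ell)-\zeta(t)$. The norm $\|\delta(t)\|_1$ is bounded and nonincreasing. It suffices to show that its limit $c$ at $-\infty$ is zero. Replacing $\zeta$ by a limit of backward shifts, we may assume that $\|\delta(t)\|_1\equiv c$. Then $\mathcal D=0$ for a.e.\ $t$, and by continuity
\begin{equation}\label{eq:B0}
B(t,\omega,\omega')=0\quad\text{whenever }\ \delta(t,\omega)\,\delta(t,\omega')<0,\qquad\omega,\omega'\in\supp\nu .
\end{equation}
By \eqref{eq:H}, the slope of $\phi$ is at least $-1/2$ near $0$. Hence $|B|\ge|\delta'-\delta|/2$ when $(t,\omega)$ and $(t,\omega')$ lie in a small neighborhood of a given point. By \eqref{eq:B0}, in such a neighborhood $\delta$ never takes both signs at the same time.

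We first note that a strict sign persists along characteristics. Indeed, if $\delta(t,\omega)>0$, then \eqref{eq:B0} gives $B\ge-(L+1)\delta$ for all $\omega'$, so $D\delta\ge-L\delta$ by \eqref{eq:delta}. Negative values are treated in the same way.

Next, suppose that $\delta(t,\omega)=0$ with $a>0$, and that positive values of $\delta(t,\cdot)$ accumulate at $\omega$. Passing to the limit in \eqref{eq:B0}, we get $B(t,\omega,\omega')=0$ wherever $\delta'<0$. Elsewhere $B\ge0$, and $B>0$ on a nonempty relatively open subset of $\supp\nu$ near $\omega$. So $D\delta(t,\omega)>0$, and $\delta$ is negative on this characteristic just before time $t$. At those times $\delta$ is also positive at a fixed nearby label, by continuity. This is a contradiction. Likewise, negative values cannot accumulate at $\omega$.

The zero set of $a\mapsto\delta(t,a,X)$ is therefore open and closed in $(0,\infty)$. So this function either vanishes identically or has a strict sign, and in the second case it keeps that sign at all later times. For each $\omega$, the bounded sequence $j\mapsto\zeta(j\ell,\omega)$ is thus monotone, and $\delta(j\ell,\omega)\to0$. Dominated convergence gives $c=0$.
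\end{proof}

\begin{corollary}\label{cor:conv}
Let $\lambda(\psi)\le1$. Under \eqref{eq:Gamma}, the age profile converges in $L^1(\nu)$ to a stationary solution. The set of stationary solutions is connected in $L^1(\nu)$.
\end{corollary}

\begin{proof}
By Remark \ref{rem:comp} and Proposition \ref{prop:rigid}, $\xi(T_j)$ converges to a stationary solution $\zeta$ for some $T_j\to\infty$. Lemma \ref{lem:L1} gives $\|\xi(t)-\zeta\|_*\le\|\xi(T_j)-\zeta\|_*+Ce^{-\gamma T_j}$ for $t\ge T_j$, which proves convergence.

Given stationary solutions $\zeta_0,\zeta_1$ and $r\in[0,1]$, solve \eqref{eq:K} with $E=0$ and initial value $(1-r)\zeta_0+r\zeta_1$, by Picard iteration. By Lemma \ref{lem:L1} the solution is bounded in $L^1(\nu)$, so it obeys \eqref{eq:bounds} for $a<t$. The argument just given shows that it converges to a stationary solution $\zeta_r$. The path $r\mapsto\zeta_r$ is Lipschitz, again by Lemma \ref{lem:L1}.
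\end{proof}

\subsection{A weight at the threshold}

We now let the newcomers form separate groups. Renewal pulls each group back to its source at rate $1$, and a force of slope $-1$ between groups cancels this pull exactly. Two heavy outer groups are used to balance the net attraction on the inner ones. The parameters $m,\sigma,\tau,\eta$ below are chosen small, in this order.

Fix $n\ge2$ and rationally independent numbers $c_0<\dots<c_{n+1}$ with gaps of at least $30n$. Set
\[
m_1=\dots=m_n=m,\qquad m_0=m_{n+1}=M:=\frac{1-nm}2,\qquad K:=\frac{2-m}m,\qquad s:=\frac{m^2}{10}.
\]
Fix a smooth even density that is positive exactly on $(-1,1)$. For $\tau\le s$, let $\mu_i$ be its image under $y\mapsto c_i+\tau y$, and let $\mu=\sum_im_i\mu_i$. Then $\supp\nu$ is the union of the sets $\Omega_i=[0,\infty)\times[c_i-\tau,c_i+\tau]$.

Consider the affine forces
\begin{equation}\label{eq:affine}
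\phi(c_j-c_i+r)=A_{ij}+K_{ij}r .
\end{equation}
Here $K_{ii}=K$, $K_{0,n+1}=K_{n+1,0}=0$, and $K_{ij}=-1$ otherwise. The matrix $A$ is antisymmetric, with
\[
A_{ij}=1\ \ (i<j\le n),\qquad A_{i,n+1}=1+\frac{m(2i-n-1)}M\ \ (1\le i\le n),\qquad A_{0,n+1}=m .
\]
The sum $\sum_jm_jA_{ij}$ vanishes for $1\le i\le n$. It equals $(n+M)m$ for $i=0$ and $-(n+M)m$ for $i=n+1$.

On $\Omega_i$ write $v=\xi-c_i$. Let $u_i$ be the mean of $v$ over $\Omega_i$, and let $\bar u=\sum_im_iu_i$. As long as \eqref{eq:affine} applies to all pairs of labels, equation \eqref{eq:K} with $E=0$ reads
\begin{equation}\label{eq:lin}
Dv=-\kappa_iv+\sum_jm_j(A_{ij}+K_{ij}u_j),\qquad\kappa_i:=\sum_jm_jK_{ij}.
\end{equation}
We have $\kappa_1=\dots=\kappa_n=1$ and $\kappa_0=\kappa_{n+1}\ge1$. By \eqref{eq:id}, the means satisfy
\begin{equation}\label{eq:means}
\dot u_i=-\bar u\ \ (1\le i\le n),\qquad\dot{\bar u}=-\bar u,\qquad
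\frac d{dt}(u_0-u_{n+1})=2(n+M)m-2M(u_0-u_{n+1}).
\end{equation}
So the stationary solutions of \eqref{eq:lin} form the family
\begin{equation}\label{eq:family}
\zeta^u(a,X)=c_i+(X-c_i)e^{-\kappa_ia}+(1+\kappa_i^{-1})\,u_i\,(1-e^{-\kappa_ia})\quad\text{on }\Omega_i .
\end{equation}
Here $u=(u_1,\dots,u_n)$ is free, and $u_0,u_{n+1}$ are determined by $\bar u=0$ and $u_0-u_{n+1}=m(n+M)/M$. In the limit $\tau=0$, for $1\le i\le n$, the variable $\zeta^u-c_i$ on $\Omega_i$ is \emph{uniformly distributed} on $[0,2u_i]$.

Let $\zeta^*$ correspond to $u^*=(m,\dots,m)$, and put $l_i=(1+\kappa_i^{-1})u_i^*$. For small $m$ we have $|l_i|\le4nm$ for all $i$, and $l_i\ge m$ for $i\le n$. Define the \emph{cells} $I_i=[c_i-5nm,c_i+5nm]$ and the \emph{windows}
\[
J_{ij}=[-l_i-s-\tau,\ l_j+s+\tau]\quad(i\ne j,\ i,j\le n),\qquad J_{ij}=[-10nm,10nm]\quad\text{otherwise}.
\]

We choose a smooth odd force $\phi_0(r)=\psi_0(|r|)r$ with the following properties.
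\begin{itemize}
\item It satisfies \eqref{eq:affine} for $r\in J_{ij}$.
\item Its slope is at least $-1$, with equality only in the windows with $K_{ij}=-1$.
\item The weight $\psi_0$ is nonincreasing and is a positive constant for large $r$. It has negative derivative within distance $12nm$ of each $c_j-c_i$, $i<j$.
\end{itemize}
Such a force exists for small $m$. At the end of the window around $0$ its value is less than $20n$, so it has room to descend to about $1$ with slope greater than $-1$. The distances $c_j-c_i$ are distinct and do not depend on $m$, and in all windows of slope $-1$ the force is $1+O(m)$. These windows can therefore be joined with slopes in $(-1,Cm]$, which are less than $\phi_0(r)/r$. Finally, there is room to descend to the value $m$ at the largest distance $c_{n+1}-c_0$, after which $\psi_0$ can level off. Note that $\lambda(\psi_0)=1$ and that $\phi_0$ is $K$-Lipschitz.

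Let $V^*$ be the field generated by $\zeta^*_\#\nu$ through $\phi_0$. On $I_i$ its slope is at most $-Km_i+1-m_i\le-1$. This gives the following trapping property for $\varrho<m$:
\begin{equation}\label{eq:trap}
\begin{gathered}
\text{in a field that is uniformly within $\varrho$ of $V^*$,}\\
\text{a characteristic that starts on $\zeta^*$ stays within $\varrho$ of $\zeta^*$.}
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:base}
For the force $\phi_0$, every $\zeta^u$ with $u$ close to $u^*$ is a stationary solution. Every entire solution is of the form $\zeta^u$ with $|u_i-u_i^*|\le m/10$ for all $i$.
\end{proposition}

\begin{proof}
For $u$ close to $u^*$ all differences lie in their windows, which gives the first claim. By Proposition \ref{prop:rigid}, for the second claim we need only consider a stationary solution $\zeta$.

Assume first that $\|\zeta-\zeta^*\|_1\le m/(2K)$. The field of $\zeta$ is then within $m/2$ of $V^*$, so $\zeta(\Omega_i)\subset I_i$ by \eqref{eq:trap}. For $i\le n$ we have $V^*(c_i-\tau)\ge m$, and therefore $v=\zeta-c_i\ge-\tau$ on $\Omega_i$.

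Lemma \ref{lem:L1} with $\lambda=1$ and $\delta=\zeta-\zeta^*$ gives $\bar\delta=0$ and $\mathcal D=0$. So for a.e.\ pair with $\sgn\delta\ne\sgn\delta'$, the force has slope $-1$ on the whole interval between $\zeta'-\zeta$ and ${\zeta^*}'-\zeta^*$. This is impossible in $\Omega_i\times\Omega_i$ and in $\Omega_0\times\Omega_{n+1}$. Hence $\sgn\delta$ is a.e.\ equal to a constant $\varsigma_i$ on $\Omega_i$, and $\varsigma_0=\varsigma_{n+1}$.

Let $i\le n$. If $\varsigma_i\le0$, then $v\le l_i$ on $\Omega_i$. If $\varsigma_i=1$, then $\varsigma_j=-1$ for some $j\le n$, because $\bar\delta=0$. In that case $v(\omega)-v(\omega')\in J_{ji}$ for almost all, and hence all, $(\omega,\omega')\in\Omega_i\times\Omega_j$. Taking $\omega'=(0,c_j-\tau)$ gives $v\le l_i+s$ on $\Omega_i$.

We have shown that $-\tau\le v\le l_i+s$ on $\Omega_i$ for all $i\le n$. So all differences lie in their windows, and $\zeta=\zeta^u$ for some $u$. Letting $a\to\infty$ gives $u_i-u_i^*\le s$ for $i\le n$. The same holds for $i=n+1$, since $u_0-u_{n+1}$ is fixed. As $\sum_im_i(u_i-u_i^*)=0$, we obtain
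\[
|u_i-u_i^*|\le\frac sm=\frac m{10},\qquad\|\zeta-\zeta^*\|_1=\sum_im_i|u_i-u_i^*|\le2s<\frac m{2K}.
\]
In particular, no stationary solution lies at distance exactly $m/(2K)$ from $\zeta^*$. By the connectedness in Corollary \ref{cor:conv}, none lies farther away.
\end{proof}

\subsection{Weights just beyond the threshold}

We use the center manifold theorem for maps in the following form, see \cite[\S5]{HPS} and \cite[\S2]{MM}.

\medskip\noindent\textbf{Center manifold theorem.} \emph{Let $\mathcal S$ be a Banach space, let $\mathcal B$ be a linear operator on $\mathcal S$ of norm at most $1/2$, and let $r\ge1$. Suppose that a map $\mathcal T$ of $\R^n\times\mathcal S$ is sufficiently close to $(u,z)\mapsto(u,\mathcal Bz)$ in the uniform $C^{r+2}$ norm. Then it has an invariant $C^r$ graph $z=\Theta(u)$, and it multiplies $\|z-\Theta(u)\|$ by at most $3/4$. Moreover $\|\Theta\|_{C^r}$ tends to $0$ with the size of the perturbation.}
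\medskip

A \emph{network field} on $\R^n$ is a field of the form
\begin{equation}\label{eq:net}
\cF_i(p)=-p_i+\sum_{j=1}^nF_{ij}(p_j),\qquad F_{ij}\in C_c^\infty(\R),\qquad\sum_{i=1}^nF_{ij}=0 .
\end{equation}
Given such a field, we take the force
\[
\phi=\phi_0+\eta(g+h),
\]
where $g$ and $h$ are the following smooth odd functions. Whenever $K_{ij}=-1$ and $|r|\le11nm$, we set
\[
g(c_j-c_i+r)=r-u_j^*+u_i^*,
\]
and $g$ vanishes farther than $12nm$ from these distances. For $1\le i\ne j\le n$ we set
\[
h(c_j-c_i+r)=\frac{d^2H_{ij}}{dr^2}(r),\qquad
H_{ij}(r)=4m\sigma\Big[F_{ij}\Big(\frac{r-2m}{2\sigma}\Big)-F_{ji}\Big(\frac{-r-2m}{2\sigma}\Big)\Big],
\]
for $|r|\le3m$, and $h=0$ elsewhere. This is consistent with oddness because $H_{ji}(r)=-H_{ij}(-r)$. The function $H_{ij}$ is supported within $O(\sigma)$ of $\pm2m$. Thus $h$ acts between the oldest agents of one group and the youngest of another, which is what breaks the gradient structure.

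For small $\eta$, the weight of $\phi$ is smooth, nonincreasing and bounded below by a positive constant. It satisfies \eqref{eq:H} with $L=K$, and $\lambda(\psi)\le1+C\eta$. For $1\le i\le n$, choose $\hat G_i\in C_c^\infty(\R)$ equal to $(x-c_i-m)/(m\sigma)$ on $I_i$ and to $0$ on the other cells. Put $P(t)=\int\hat G\,d\rho_t\in\R^n$.

\begin{proposition}\label{prop:reduce}
Let $\cF$ be a network field and $\epsilon'>0$. We can fix $m,\sigma,\tau$ and $\gamma>0$ so that for every small $\eta$ there is a field $\tilde\cF$, with flow $\Psi$ and $\|\tilde\cF-\cF\|_{C^4}<\epsilon'$, that has the following property. For each $\Gamma$ there are $T$ and $C'$ such that, for all data with $X_k\in\supp\mu$ satisfying \eqref{eq:Gamma}:
\begin{enumerate}
\item[(i)] An agent that enters in $\supp\mu_i$ after time $T$ stays in $I_i$. For two such agents in $I_i$ and $I_j$, the slope of $\phi$ at their difference is $K_{ij}+O(\eta)$.
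\item[(ii)] $|P(t+t')-\Psi_{\eta t'}(P(t))|\le C'e^{-\gamma t}$ for $t\ge T$ and $0\le t'\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Localization.} The functional $\mathcal N(\zeta)=\|\int h(\zeta'-\zeta)\,d\nu(\omega')\|_1$ is Lipschitz on $L^1(\nu)$. Let $|u_i-m|\le m/10$ for $1\le i\le n$. When $\tau=0$ the inner groups are uniformly distributed, and integrating $h$ once gives
\[
\mathcal N(\zeta^u)\le\sum_{i\ne j}\frac{m^2}{2u_iu_j}\int\Big|\frac{dH_{ij}}{dr}\Big|\,dr\le C_0\sigma,
\]
with $C_0>0$ independent of $\sigma$. So $\mathcal N(\zeta^u)\le2C_0\sigma$ for small $\tau$.

By Remark \ref{rem:comp} and Proposition \ref{prop:base}, as $\eta\to0$ all entire solutions $\zeta$ for $\phi$ approach this family in $L^1(\nu)$, uniformly in time. Hence $\mathcal N(\zeta(t))\le3C_0\sigma$ for small $\eta$.

The force $\phi_0+\eta g$ has slope at least $-1+\eta$. It has a stationary solution $\zeta_\eta=\zeta^*+O(\eta)$, given by \eqref{eq:family} with $u=u^*$ and with $\kappa_i$ increased by $\eta\sum_{j:K_{ij}=-1}m_j$. We regard $\zeta$ as a solution for this force with an error of norm $\eta\mathcal N(\zeta)$. Lemma \ref{lem:L1} gives
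\[
\frac d{dt}\|\zeta-\zeta_\eta\|_*\le-\eta\|\zeta-\zeta_\eta\|_*+6\eta C_0\sigma,\qquad t\in\R .
\]
So every entire solution satisfies $\|\zeta(t)-\zeta^*\|_1\le7C_0\sigma$ for all $t$. By Remark \ref{rem:comp}, $\|\xi(t)-\zeta^*\|_1\le8C_0\sigma$ after a time that depends on the data only through $\Gamma$. By \eqref{eq:close}, we can then choose $T$ so that
\[
\sup|V_t-V^*|\le9KC_0\sigma,\qquad t\ge T .
\]
We require $9KC_0\sigma<s/2$. Then \eqref{eq:trap} keeps all differences between later arrivals in their windows, which proves (i).

\textbf{Reduction.} Let $\hat\xi$ equal $\zeta^*$ at time $T$ and then move with the field $V_t$, with $\hat\xi(t,0,X)=X$. It agrees with $\xi$ for $a\le t-T$, so it also satisfies \eqref{eq:close} and \eqref{eq:K} with errors $O(e^{-\gamma t})$. By \eqref{eq:trap}, the difference $w=\hat\xi-\zeta^*$ satisfies $|w|\le9KC_0\sigma$. Writing $\bar w_j$ for its mean over $\Omega_j$, we have on $\Omega_i$
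\begin{equation}\label{eq:w}
\begin{gathered}
Dw=-\kappa_iw+\sum_jm_jK_{ij}\bar w_j+\eta\mathcal R(w)+O(e^{-\gamma t}),\\
\mathcal R(w):=\int(g+h)({\zeta^*}'+w'-\zeta^*-w)\,d\nu(\omega').
\end{gathered}
\end{equation}
We solve this equation along characteristics, in the space of bounded continuous functions on $\supp\nu$ that vanish at $a=0$. In the supremum norm, $\mathcal R$ is smooth, and it is bounded together with each of its derivatives.

Drop the last two terms of \eqref{eq:w} for a moment. By the homogeneous form of \eqref{eq:means} and $\kappa_i\ge1$, the resulting linear semigroup converges exponentially in operator norm to the projection
\[
w\mapsto\zeta^u-\zeta^*,\qquad u_i=m+\bar w_i-\int w\,d\nu\quad(1\le i\le n).
\]
Write $w=\zeta^u-\zeta^*+z$ accordingly, and fix a time after which the semigroup has norm at most $1/2$ on the $z$ component. The corresponding time map of \eqref{eq:w} without the error term is an $O(\eta)$ perturbation of the linear one in $C^6$. The center manifold theorem gives a graph $\Theta$ with $\|\Theta\|_{C^4}\to0$ as $\eta\to0$.

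Restoring the error changes each step by $O(e^{-\gamma t})$. After decreasing $\gamma$, independently of $\eta$, we get $z(t)=\Theta(u(t))+O(e^{-\gamma t})$. Put $p=(u-u^*)/\sigma$. Since $\int\mathcal R\,d\nu=0$ by oddness,
\[
\dot p=\eta f(p)+O(e^{-\gamma t}),\qquad
f_i(p)=\frac1{m\sigma}\int_{\Omega_i}\mathcal R\big(\zeta^u-\zeta^*+\Theta(u)\big)\,d\nu .
\]
By \eqref{eq:id} we have $\int w\,d\nu=O(e^{-\gamma t})$, so $P(t)=p(t)+O(e^{-\gamma t})$. Also $|p(t)|\le R:=18KC_0\sqrt n$, and $R$ does not depend on $\sigma,\tau,\eta$.

\textbf{The reduced field.} Let $\eta\to0$ and then $\tau\to0$. On $|p|\le R+1$ the field $f$ converges in $C^4$, and we compute its limit. The contribution of $g$ is
\[
\sigma^{-1}\sum_jm_j(u_j-u_j^*-u_i+u_i^*)=-p_i .
\]
Through $h$, an inner group $j\ne i$ contributes
\begin{align*}
\frac m{4\sigma u_iu_j}\int_0^{2u_i}\!\!\int_0^{2u_j}\frac{d^2H_{ij}}{dr^2}(y-x)\,dy\,dx
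&=\frac{m\,[H_{ij}(2u_j)+H_{ij}(-2u_i)-H_{ij}(2u_j-2u_i)-H_{ij}(0)]}{4\sigma u_iu_j}\\
&=\frac{m^2}{u_iu_j}\big[F_{ij}(p_j)-F_{ji}(p_i)\big].
\end{align*}
As $\sigma\to0$, the factor $m^2/(u_iu_j)$ tends to $1$ in $C^4$ on this ball. Since $\sum_jF_{ji}=0$, the sum of all contributions tends to $\cF_i(p)$. We take $\tilde\cF=\cF+\chi(f-\cF)$, where $\chi$ is a fixed cutoff equal to $1$ on $|p|\le R$ and supported in $|p|\le R+1$. Then (ii) follows from Gr\"onwall's lemma.
\end{proof}

\section{Proof of Theorems}

We begin with a lemma that produces an asymptotic phase and shows that it depends on parameters in a nondegenerate way.

\begin{lemma}\label{lem:phase}
Let $\gamma,\theta\in(0,1]$ and $0<\eta_0<\gamma\theta/12$. Let $\Phi$ be the flow of a $C^2$ field on $\R^n$ whose first and second derivatives are bounded by $\eta_0$. Let $P(t,Y)\in\R^n$ be defined for large $t$ and for $Y$ in a ball of $\R^n$. Assume that, uniformly in $Y$,
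\begin{enumerate}
\item[(a)] $|P(t+t',Y)-\Phi_{t'}(P(t,Y))|\le Ce^{-\gamma t}$ for $0\le t'\le1$,
\item[(b)] $\|\partial_YP(t,\cdot)\|_{C^{0,\theta}}\le Ce^{\eta_0t}$,
\item[(c)] $|\partial_YP(t,Y)y|\ge C^{-1}e^{-\eta_0t}|y|$ for all $y\in\R^n$.
\end{enumerate}
Then $\pi(Y)=\lim_{t\to\infty}\Phi_{-t}(P(t,Y))$ exists, $\pi$ is a local $C^1$ diffeomorphism, and $P(t,Y)=\Phi_t(\pi(Y))+O(e^{-\gamma t})$.
\end{lemma}

\begin{proof}
Put $\pi_j=\Phi_{-j}\circ P(j,\cdot)$. By (a), $|\pi_{j+1}-\pi_j|\le Ce^{(\eta_0-\gamma)j}$, which gives the limit and the last claim. By (b), $\|\partial_Y\pi_j\|_{C^{0,\theta}}\le Ce^{4\eta_0j}$. Comparing derivatives with difference quotients of step $e^{-\gamma j/2}$, we get on any smaller ball
\[
|\partial_Y\pi_{j+1}-\partial_Y\pi_j|\le Ce^{(\eta_0-\gamma/2)j}+Ce^{(4\eta_0-\gamma\theta/2)j}.
\]
So $\pi$ is $C^1$, and $|\partial_Y\pi-\partial_Y\pi_j|=o(e^{-2\eta_0j})$. By (c), the least singular value of $\partial_Y\pi_j$ is at least $C^{-1}e^{-2\eta_0j}$. Hence $\partial_Y\pi$ is invertible.
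\end{proof}

\begin{proposition}\label{prop:density}
In Proposition \ref{prop:reduce}, let $\eta$ be small enough. For every $N_0$ and all initial opinions there is a random $p_0\in\R^n$, with an absolutely continuous law, such that $P(t)=\Psi_{\eta t}(p_0)+O(e^{-\gamma t})$ almost surely.
\end{proposition}

\begin{proof}
In this proof $C,c,C_1,C_2,C_3$ do not depend on $\eta$ or on the data, while $C'$ may depend on both.

\textbf{Parameters.} Almost surely there are arbitrarily large $k_0$ such that $X_{k_0+i}$ lies in the interior of $\supp\mu_i$ for $i=0,\dots,n$. For small $Y\in\R^n$, add $Y_i$ to $X_{k_0+i}$ for $1\le i\le n$, and subtract $\sum_iY_i$ from $X_{k_0}$. This increases $\Gamma$ by at most a fixed constant. So Proposition \ref{prop:reduce} applies with $T$ independent of $Y$ and $k_0$.

Let $\mathcal O$ be the set of agents present at time $T$. Let $\mathcal Y_i$ be the set of later arrivals in cell $i$, and let $\mathcal Y=\bigcup_i\mathcal Y_i$. For a set $\mathcal A$ of agents write
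\[
\langle f\rangle_{\mathcal A}=(N_0e^t)^{-1}\sum_{k\in\mathcal A}f_k,
\]
and omit $\mathcal A$ when it is the whole population. Take $k_0$ so large, depending on $\Gamma$ and $\eta$, that the perturbed agents are in $\mathcal Y$ and that
\[
\langle1\rangle_{\mathcal O}\le\eta^2,\qquad|\langle1\rangle_{\mathcal Y_i}-m_i|\le\eta\qquad\text{for }t\ge T_1:=t_{k_0+n}.
\]
We apply Lemma \ref{lem:phase} to the field $\eta\tilde\cF$ and to $\langle\hat G(x)\rangle_{\mathcal Y}=P(t)+O(e^{-t})$. Condition (a) is Proposition \ref{prop:reduce}(ii).

Let $\delta_k$ be the derivative of $x_k$ with respect to $Y$ in a unit direction $y$. Then
\begin{equation}\label{eq:var}
\dot\delta_k=\frac1N\sum_{l}\frac{d\phi}{dr}(x_l-x_k)\,(\delta_l-\delta_k).
\end{equation}
After $T_1$, newcomers enter with $\delta_k=0$, and $\langle\delta\rangle=0$ by symmetry.

\textbf{A bound for every agent.} We have no control on where the agents of $\mathcal O$ are, so we need a bound valid at all positions. Let $\mathcal C=\{c_j-c_i:i\ne j\}$. We claim that no $x$ satisfies $x-c_j\in\mathcal C$ for all $j$. Such an $x$ would be an integer combination of at most three of the $c_i$. Choosing $j$ different from these three, rational independence forces $x=c_i$ for some $i$. But $0\notin\mathcal C$, which proves the claim.

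By compactness, if $m$ was chosen small, then for every $x$ there is a $j$ with $\operatorname{dist}(x-c_j,\mathcal C)\ge20nm$. The slope of $\phi$ on $I_j-x$ is then at least $-1+c$, and $\rho_t(I_j)\ge m/2$. Elsewhere the slope is at least $-1-C\eta$. So $\partial_xV_t\le\beta$ on $\R$ for $t\ge T_1$, where $\beta\in(0,1)$ does not depend on $\eta$. By \eqref{eq:var},
\begin{equation}\label{eq:beta}
\frac d{dt}|\delta_k|\le\beta|\delta_k|+C\langle|\delta|\rangle\qquad\text{for every agent }k.
\end{equation}

\textbf{Condition (b).} The symmetrization in Lemma \ref{lem:L1}, applied to \eqref{eq:var}, gives
\begin{equation}\label{eq:disc}
\frac d{dt}\langle|\delta|\rangle\le(\lambda(\psi)-1)\langle|\delta|\rangle\le C\eta\langle|\delta|\rangle .
\end{equation}
Fix $\theta\in(0,1)$ with $(1+\theta)\beta<1$. By \eqref{eq:beta} and Jensen's inequality, $\frac d{dt}\langle|\delta|^{1+\theta}\rangle\le C\langle|\delta|\rangle^{1+\theta}$. Hence $\langle|\delta|^{1+\theta}\rangle\le C'e^{C\eta t}$.

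The difference $\delta(Y)-\delta(\tilde Y)$ has zero sum and solves \eqref{eq:var} with a forcing term $E_k$. Since $d\phi/dr$ is $\theta$-H\"older, H\"older's inequality gives
\[
\langle|E|\rangle\le C\big\langle|x(Y)-x(\tilde Y)|^{1+\theta}\big\rangle^{\frac\theta{1+\theta}}\big\langle|\delta(\tilde Y)|^{1+\theta}\big\rangle^{\frac1{1+\theta}}\le C'|Y-\tilde Y|^\theta e^{C\eta t}.
\]
Estimate \eqref{eq:disc} with this forcing added proves (b), with rate $C\eta$.

\textbf{Condition (c).} Put $S_i=\langle\delta\rangle_{\mathcal Y_i}$ and $S=(S_1,\dots,S_n)$. The derivative to be bounded below is $S/(m\sigma)$. Let
\[
Z_1=\langle|\delta|\rangle_{\mathcal Y},\qquad Z_2=|S_0-S_{n+1}|,\qquad Z_3=\eta^{-1}\langle|\delta|\rangle_{\mathcal O}.
\]
Since $\langle\delta\rangle=0$, we have $|\sum_{j=0}^{n+1}S_j|\le\eta Z_3$. By Proposition \ref{prop:reduce}(i), for $k\in\mathcal Y_i$,
\[
\dot\delta_k=-\kappa_i\delta_k+\sum_jK_{ij}S_j+O(\eta)\,(|\delta_k|+Z_1+Z_3).
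\]
Summing over $\mathcal Y_i$ shows that the numbers $S_i/m_i$ obey the homogeneous form of \eqref{eq:means}, up to errors $O(\eta)(Z_1+Z_3)$. Using also \eqref{eq:beta} on $\mathcal O$, we obtain
\begin{align*}
|\dot S|&\le C\eta(Z_1+Z_3), &\dot Z_1&\le-2Z_1+C(|S|+Z_2)+C\eta(Z_1+Z_3),\\
\dot Z_2&\le-2MZ_2+C\eta(Z_1+Z_3), &\dot Z_3&\le-(1-\beta)Z_3+C\eta(Z_1+Z_3).
\end{align*}
For $C_1$ large and $\eta$ small, the combination $Z=Z_1+C_1Z_2+Z_3$ therefore satisfies
\[
\dot Z\le-cZ+C_2|S|,\qquad|\dot S|\le C\eta Z .
\]
The perturbed agents arrive within a time that tends to $0$ as $k_0\to\infty$. So at time $T_1$ we have $S=(N_0e^{T_1})^{-1}(y+o(1))$ and $Z\le C_3|S|$, where we may take $C_3\ge2C_2/c$. For small $\eta$ the cone $Z\le C_3|S|$ is invariant. Hence $|S(t)|\ge|S(T_1)|e^{-C\eta(t-T_1)}$, which is (c).

\textbf{Conclusion.} Since $\gamma$ and $\theta$ do not depend on $\eta$, Lemma \ref{lem:phase} applies for small $\eta$. So $p_0=\lim_t\Psi_{-\eta t}(P(t))$ exists almost surely. Moreover, almost surely there is a $k_0$ for which $Y\mapsto p_0$ is a local diffeomorphism at $Y=0$.

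Let $\mathcal Z\subset\R^n$ be a null set, and fix $k_0$. Condition on $X_{k_0}+\dots+X_{k_0+n}$ and on all incoming opinions outside this block. Then $(X_{k_0+1},\dots,X_{k_0+n})$ has a density. Its values at which the map to $p_0$ is a local diffeomorphism and $p_0\in\mathcal Z$ form a null set. Taking the union over $k_0$ gives $\mathbb P(p_0\in\mathcal Z)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\zeta$ be a stationary solution and $\rho=\zeta_\#\nu$. For a test function $f$,
\[
\int V[\rho]\,\partial_xf\,d\rho=\int\partial_a\big(f(\zeta)\big)\,d\nu=\int f\,d\rho-\int f\,d\mu .
\]
So $\rho$ is a stationary profile. Conversely, a stationary profile $\rho$ is a time-independent solution of the linear equation $\partial_t\rho+\partial_x(V\rho)=\mu-\rho$ with the Lipschitz field $V=V[\rho]$. Duhamel's formula gives $\rho=\zeta_\#\nu$, where $\zeta(a,\cdot)$ is the flow of $V$ at time $a$. This $\zeta$ is a stationary solution.

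Convergence now follows from Lemma \ref{lem:sample} and Corollary \ref{cor:conv}. If $\lambda(\psi)<1$, Lemma \ref{lem:L1} gives uniqueness and, with \eqref{eq:close}, an exponential rate. Proposition \ref{prop:base} gives the example at $\lambda(\psi)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
It remains to embed $Q$ in a network field. Put $R_0=\sup_q|Q(q)+q|+2$. Periodize the compactly supported field $Q(q)+q$ with a large period and truncate its Fourier series. This gives a field
\[
Q_1(q)=-q+\sum_{j=1}^nf_j(w_j\cdot q),
\]
with trigonometric $f_j:\R\to\R^d$. It is as close to $Q$ as we wish in $C^1$ on $|q|\le R_0+1$, and $|Q_1(q)+q|\le R_0-1$ everywhere. After adding terms with $f_j=0$, we may assume that the $w_j$ span $\R^d$ and sum to zero.

Let $Wq=(w_j\cdot q)_j$ and $W^+=(W^TW)^{-1}W^T$, so that $\Pi=WW^+$ is an orthogonal projection. Let $U(p)=\sum_jf_j(p_j)$, and fix $R_1\ge\sum_j\sup|Wf_j|$ with $R_1\ge\|W\|(R_0+1)$. For large $\Lambda$, consider
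\[
-p+\big[(1-\Lambda^{-1})\Pi p+\Lambda^{-1}WU(p)\big].
\]
The bracket is a sum of functions of single coordinates $p_j$. Each takes values in the range of $W$, where the coordinates sum to zero. Multiply the $j$-th function by a cutoff in $p_j$, with values in $[0,1]$, that equals $1$ for $|p_j|\le R_1+3$. The result is a network field $\cF$, and
\[
p\cdot\cF(p)\le-\Lambda^{-1}|p|\,(|p|-R_1).
\]
Apply Propositions \ref{prop:reduce} and \ref{prop:density} with $\epsilon'=\Lambda^{-2}$, taking $\eta$ so small that $\lambda(\psi)<1+\epsilon$.

Every orbit of $\tilde\cF$ eventually stays in $|p|\le R_1+1$. On $|p|\le R_1+3$, in the coordinates $q=W^+p$ and $z=p-\Pi p$, its equations are
\[
\dot q=\Lambda^{-1}\big(-q+U(Wq+z)\big)+O(\Lambda^{-2}),\qquad\dot z=-z+O(\Lambda^{-2}).
\]
After a cutoff outside $|p|\le R_1+2$, this is an $O(\Lambda^{-1})$ perturbation of the field $(0,-z)$ in $C^4$. The center manifold theorem gives a graph $\Theta_1$, small in $C^2$, such that
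\[
\dot q=\Lambda^{-1}\hat Q(q)+O(e^{-t/4}),\qquad\hat Q(q):=\Lambda W^+\tilde\cF(Wq+\Theta_1(q)).
\]
As $\Lambda\to\infty$, $\hat Q\to Q_1$ in $C^2$ on $|Wq|\le R_1+1$. Since $q\cdot Q_1(q)\le-|q|$ for $|q|\ge R_0$, every orbit eventually has $|q|\le R_0$. We may therefore replace $\hat Q$ by $\tilde Q=Q+\chi(\hat Q-Q)$, where $\chi$ is a fixed cutoff equal to $1$ on $|q|\le R_0$ and supported in $|q|\le R_0+1$. If $Q_1$ is close to $Q$ and $\Lambda$ is large, then $\|\tilde Q-Q\|_{C^1}<\epsilon$.

Fix an orbit of $\tilde\cF$, and a time after which it and all nearby orbits stay in these balls. At that time take $Y=q$ as the parameter and hold $z$ fixed. We apply Lemma \ref{lem:phase} to $q(t,Y)$ and the field $\tilde Q/\Lambda$. Condition (a) was just proved. The variational equations give (b) with $\theta=1$ and rate $C/\Lambda$. They also preserve the cone $|\delta z|\le|\delta q|$, which gives (c).

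So for every $p$ there is a point $\pi(p)$ with
\[
W^+\Psi_t(p)=\Phi_{t/\Lambda}(\pi(p))+O(e^{-t/4}).
\]
In the local coordinates just used, $\pi$ is a local diffeomorphism on each slice $z=\text{const}$. By Fubini's theorem, the preimage under $\pi$ of a null set is null. The theorem follows with $G=W^+\hat G$, $T_*=\Lambda/\eta$ and $q_0=\pi(p_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chaos}]
We may decrease $\epsilon$ as needed. For (i), take a planar field with one hyperbolic source and one hyperbolic cycle that attracts every other point. The field $\tilde Q$ has the same structure, and almost surely $q_0$ is not its source.

For (ii), embed in $\R^7$ the unit tangent bundle $\Sigma$ of a closed hyperbolic surface. Choose a smooth function $f$ equal to $\operatorname{dist}(\cdot,\Sigma)^2$ near $\Sigma$ and to $|q|^2/2+\text{const}$ far away. We can arrange that its other critical points are nondegenerate, have distinct values, and are not local minima \cite[Theorem 8.1]{Mi}. Let $Q$ be $-\nabla f$ plus an extension of the geodesic field that is supported near $\Sigma$ and tangent to the level sets of $f$.

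Then $\Sigma$ is a transitive hyperbolic attractor, and $f$ decreases strictly along orbits away from $\Sigma$ and the critical points. By the persistence of hyperbolic sets, every orbit of $\tilde Q$ tends either to a transitive hyperbolic attractor $\tilde\Sigma$ near $\Sigma$, or to one of finitely many hyperbolic equilibria that are not sinks. Orbits of the second kind fill a null set.

The Bowen--Ruelle theorem \cite{BR} says that, for a $C^2$ flow, almost every orbit in the basin of such an attractor equidistributes according to its SRB measure. This measure has support $\tilde\Sigma$. Its entropy is the mean unstable expansion rate, which is positive. Since $q_0$ has a density, (ii) follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B} M. Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1--68.
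\bibitem{BR} R. Bowen and D. Ruelle, \emph{The ergodic theory of Axiom A flows}, Invent. Math. 29 (1975), 181--202.
\bibitem{DS} C. M. Dafermos and M. Slemrod, \emph{Asymptotic behavior of nonlinear contraction semigroups}, J. Funct. Anal. 13 (1973), 97--106.
\bibitem{FN} K. Funahashi and Y. Nakamura, \emph{Approximation of dynamical systems by continuous time recurrent neural networks}, Neural Networks 6 (1993), 801--806.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.
\bibitem{LT} H. Li and G. Toscani, \emph{Long-time asymptotics of kinetic models of granular flows}, Arch. Ration. Mech. Anal. 172 (2004), 407--428.
\bibitem{M1} I. Markou, \emph{A simple consensus model for an increasing population of agents with i.i.d incoming opinions}, arXiv:2311.11774.
\bibitem{M2} I. Markou, \emph{Opinion dynamics for an increasing population of agents. A symmetric continuous agent model}, arXiv:2505.19791.
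\bibitem{MM} J. E. Marsden and M. McCracken, \emph{The Hopf Bifurcation and Its Applications}, Springer, 1976.
\bibitem{Mi} J. Milnor, \emph{Lectures on the h-Cobordism Theorem}, Princeton University Press, 1965.
\bibitem{NGW} A. Nugent, S. N. Gomes and M.-T. Wolfram, \emph{Opinion dynamics with continuous age structure}, arXiv:2503.04319.
\bibitem{P} P. Pol\'a\v{c}ik, \emph{High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations}, J. Differential Equations 119 (1995), 24--53.
\bibitem{V} S. A. Vakulenko, \emph{Dissipative systems generating any structurally stable chaos}, Adv. Differential Equations 5 (2000), 1139--1178.
\end{thebibliography}

\end{document}
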